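# Exact detectability limit for local layer aggregation under a storage budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the sum of many network layers at its mean stores one bit per pair of nodes and, for community detection, keeps a fraction $2/\pi$ of the layers' value. We determine how far this can be improved. For two communities shared by all layers, in the limit where many layers are merged at a time, we find the exact detectability limit over all *local* aggregation rules that store $R$ bits per pair. Such a rule applies arbitrary functions to disjoint blocks of the data, each holding a vanishing fraction of any node's interactions. At one bit, the best possible fraction is $3/4$. Below $0.906$ bits it is proportional to $\sqrt R$ and is attained by discarding nodes. The lower bound holds for every inference method. The matching rule uses blocks of logarithmic size, which are decoded and then partitioned spectrally.

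---

Multilayer data are seldom analyzed in the form in which they were recorded. Layers are merged, either all at once or in time windows, and the result is often reduced to an unweighted network. This saves storage, but it can erase community structure that was present in the data.

Taylor, Shai, Stanley and Mucha [1] quantified the loss for $L$ layers drawn from one stochastic block model (SBM) with $N$ nodes, mean edge probability $\rho$, and difference $\Delta$ between the probabilities within and across communities. Their detectability limits take the form

$$NL\Delta=\sqrt{4NL\rho(1-\rho)/\eta}. \tag{1}$$

Summation has *efficiency* $\eta=1$. Thresholding the sum at its mean has $\eta=2/\pi$ for large $L$. Their analysis leaves open whether another way of producing an unweighted network does better, and by how much.

Later work has established sharp limits for uncompressed single-layer and multilayer data [2,3] and studied thresholding in time windows [4]. Transformations of individual entries are well understood through their Fisher information [5] and have been optimized under storage constraints for spectral clustering [6]. For rules that encode many entries jointly, Kipnis and Reeves [7] showed that a random code acts like Gaussian noise, which describes one code without bounding the others. Exact converses are known for Gaussian signals [8,9], while general communication lower bounds [10,11] determine orders of magnitude. We know of no earlier sharp detectability limit that covers arbitrary joint encodings.

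Here we obtain such a limit. Each node has an independent uniform label $\sigma_i\in\{\pm1\}$. For a pair $e=\{i,j\}$ we write $x_e=\sigma_i\sigma_j$. Given the labels, each layer contains each edge $e$ independently with probability $\rho+x_e\Delta/2$. The layers are divided into $w\ge1$ windows of $\ell=L/w$ layers, so that $w=1$ is the setting of [1]. We let $N\to\infty$ with

$$\lambda=\frac{NL\Delta^2}{4\rho(1-\rho)}\ \text{ fixed},\qquad \ell\rho(1-\rho)\to\infty. \tag{2}$$

The divergence may be arbitrarily slow, and $\rho$ and $w$ may depend on $N$.

An *aggregation rule* partitions the $n=\binom N2$ pairs of each window into blocks, chosen in advance. Each block $b$ is replaced by a discrete message $m_b$. This is an arbitrary function of everything the window's layers record on the block's pairs, and possibly of private randomness. The rule has *rate* $R$ if the entropies of the messages sum to at most $(R+o(1))wn$ bits. It is *local* if the largest number $d$ of pairs in one block that share a node satisfies

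$$d=o(wN). \tag{3}$$

For $w=1$, this allows tiles of the adjacency matrix with side $o(N)$, or a random division of the pairs among any growing number of machines. For $w\to\infty$, Eq. (3) is automatic, and **each window may be processed by a completely arbitrary function**.

Let $R_*\approx0.906$ be the positive solution of $4^R=1+2R\ln4$, and define

$$\eta(R)=\begin{cases}(1-4^{-R_*})\sqrt{R/R_*}\approx0.751\sqrt R,&0\le R\le R_*,\\[2pt] 1-4^{-R},&R\ge R_*.\end{cases} \tag{4}$$

**Theorem.** *Fix $R\ge0$ and assume Eq. (2).*

*(i) If $\lambda\eta(R)<1$, then for every local rule of rate $R$, every estimate $\hat\sigma\in\{\pm1\}^N$ computed from the messages satisfies $\mathbb E(\hat\sigma\cdot\sigma/N)^2\to0$.*

*(ii) If $\lambda\eta(R)>1$ and $w\le N^{O(1)}$, there is a rule of rate $R$, with fixed-length messages and blocks of $O(\log N)$ pairs, and an estimate with $\liminf\mathbb E(\hat\sigma\cdot\sigma/N)^2>0$. Given the rule's codebooks, encoding and estimation take polynomial time.*

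Thus Eq. (1) with $\eta=\eta(R)$ is the optimal detectability limit. An unweighted network holds one bit per pair, so the best local aggregation into unweighted networks has the limit

$$NL\Delta=\sqrt{\tfrac{16}{3}NL\rho(1-\rho)}. \tag{5}$$

The constant $2\pi$ in Eq. (8) of [1] can therefore be lowered to $16/3$, and no local rule lowers it further.

The gain is larger when the aggregate must be sparse. At a fixed edge density $q\le1/2$, the optimal efficiency is $\eta(h_2(q))$, where $h_2$ is the binary entropy in bits. Thresholding to that density has efficiency $\phi(z_q)^2/[q(1-q)]$, where $\phi$ is the standard normal density and $z_q$ is its upper $q$-quantile. Table I compares the two. As $q\to0$ they are of order $\sqrt{q\log(1/q)}$ and $q\log(1/q)$, so thresholding loses an unbounded factor.

| Density $q$ | Thresholding | Optimal local rule | Ratio of layers needed |
|---|---|---|---|
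| 0.5 | 0.637 | 0.750 | 1.18 |
| 0.1 | 0.342 | 0.515 | 1.50 |
| 0.01 | 0.072 | 0.214 | 2.98 |
| 0.001 | 0.011 | 0.080 | 7.07 |

*Table I. Efficiency of aggregation into one unweighted network.*

We outline the argument here and give full proofs in the Supplemental Material. For part (i), we replace the messages one at a time by Gaussian observations. Each is chosen to cost essentially no more bits than the message it replaces, and to depend essentially at least as strongly on the remaining observations. This comparison is the main step. It is needed because one block can carry a diverging amount of information about a non-Gaussian signal, so its likelihood cannot simply be linearized. After all replacements, detectability is bounded through the Frobenius norm of a precision matrix. Maximizing that norm under the budget gives Eq. (4).

The comparison combines several existing ideas: the relation between information and estimation error, with its use in entropy-power inequalities [12]; the revelation of a few labels [13]; and Lindeberg-type replacement, as in [2]. The final second-moment estimate adapts the sub-Gaussian method of [14].

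For part (ii), we keep a fraction $\min\{1,\sqrt{R/R_*}\}$ of the nodes and encode their pairs so that the coding error is Gaussian noise. This is in the spirit of [7] and uses rejection sampling as in [15]. The resulting network must be decoded before use, since its edges no longer describe individual pairs.

Neither main assumption can simply be dropped. If $\ell=1$, one bit per pair is lossless. If $w=1$ and a block may contain all pairs among $\epsilon N$ nodes, it can detect their communities itself when $\lambda>1/\epsilon$ and store the answer at rate zero. We have not treated the critical point $\lambda\eta(R)=1$, bounded $\ell\rho(1-\rho)$, or blocks consisting of entire rows when $w$ is bounded.

### References

[1] D. Taylor, S. Shai, N. Stanley and P. J. Mucha, Phys. Rev. Lett. **116**, 228301 (2016).

[2] Y. Deshpande, E. Abbe and A. Montanari, Inf. Inference **6**, 125 (2017).

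[3] A. Chatterjee, S. Nandy and R. Sadhu, arXiv:2209.07554; S. Gong, D. Huang and Z. Li, arXiv:2602.08173.

[4] D. Taylor, R. S. Caceres and P. J. Mucha, Phys. Rev. X **7**, 031056 (2017).

[5] T. Lesieur, F. Krzakala and L. Zdeborová, Proc. Allerton Conference (2015); F. Krzakala, J. Xu and L. Zdeborová, Proc. IEEE Information Theory Workshop (2016).

[6] Z. Liao, R. Couillet and M. W. Mahoney, arXiv:2010.01376.

[7] A. Kipnis and G. Reeves, arXiv:2001.03243.

[8] Y. Oohama, IEEE Trans. Inf. Theory **44**, 1057 (1998).

[9] G. Chechik, A. Globerson, N. Tishby and Y. Weiss, J. Mach. Learn. Res. **6**, 165 (2005).

[10] Y. Han, A. Özgür and T. Weissman, arXiv:1802.08417.

[11] R. Dudeja and D. Hsu, arXiv:2204.07526.

[12] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005); S. Verdú and D. Guo, ibid. **52**, 2165 (2006).

[13] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

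[14] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Ann. Statist. **46**, 2416 (2018).

[15] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, IEEE Trans. Inf. Theory **56**, 438 (2010).

[16] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Theorem 9.21.

[17] A. Knowles and J. Yin, Comm. Pure Appl. Math. **66**, 1663 (2013), Theorem 2.7.

---

# Supplemental Material

Entropies and divergences below are in nats. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathcal N$ for a standard Gaussian law. All error terms are uniform over blocks, encoders and side information.

## Likelihood Ratio of a Single Pair

Let $\overline A_e$ be the sum of one window's layers on the pair $e$, and put

$$y_e=\frac{\overline A_e-\ell\rho}{\sqrt{\ell\rho(1-\rho)}},\qquad \mu^2=\frac{\ell\Delta^2}{4\rho(1-\rho)}=\frac{\lambda}{wN}.$$

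A block has $k\le Nd/2$ pairs, so locality gives

$$d\mu^2\to0,\qquad \xi:=\mu^2\sqrt k\le\lambda\sqrt{d/(wN)}\to0. \tag{S1}$$

Let $Q$ be the law with $\Delta=0$. Let $\Lambda_x$ be the likelihood ratio of $y_e$ given $x_e=x$, relative to $Q$. Direct calculation gives

$$\mathbb E_Q\Lambda_x=1,\qquad \mathbb E_Q[y\Lambda_x]=\mu x,\qquad \mathbb E_Q[\Lambda_x\Lambda_{x'}]=(1+xx'\mu^2/\ell)^\ell .$$

Hence, for $\mu\le1$,

$$\Lambda_x=1+\mu xy+r_x,\qquad \mathbb E_Qr_x^2\le\mu^4, \tag{S2}$$

with $r_x$ orthogonal to $1$ and $y$.

If $x$ is random with mean $u$, the law $P_u$ of $y$ has likelihood ratio $1+z$, where $z=\mu uy+r$ and $r$ has the same properties. For $z\ge-1$,

$$(1+z)\log(1+z)-z\le\tfrac12z^2+\tfrac12\min\{z^2,|z|^3\}.$$

The minimum is at most $8|\mu y|^3+4r^2$, and $\mathbb E_Q|y|^3=O(1)$. Therefore

$$D(P_u\|Q)\le\tfrac12\mu^2u^2+O(\mu^3). \tag{S3}$$

It is convenient to replace $y_e$ by a bounded continuous variable. Let $Y_e$ be the randomized quantile transform of $y_e$ whose law under $Q$ is $\mathcal N$ conditioned on $[-K,K]$. Then $Y_e$ determines $y_e$, and its likelihood ratio is still $\Lambda_x$.

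The quantity $\omega=(\mathbb E_Q(Y_e-y_e)^2)^{1/2}$ is the quadratic Wasserstein distance between the two laws. By the central limit theorem and equality of second moments, the law of $y_e$ tends to $\mathcal N$ in this distance. The conditioned Gaussian is at distance $o(1/K)$ from $\mathcal N$. We may thus let $K\to\infty$ so slowly that, for all blocks,

$$K(\omega+\sqrt\xi)\to0. \tag{S4}$$

By Eq. (S2), $\mathbb E[Y_e^2|x_e]=1+o(1)$. Set $\kappa=\mathbb EY_e^2$. The conditional mean of $Y_e$ is affine in $x_e$, and distinct $x_e$ are uncorrelated. With $Z\sim\mathcal N$, the differential entropy of $Y_e$ given $x_e=x$ equals

$$\tfrac12\log2\pi+\log\mathbb P(|Z|\le K)+\tfrac12\mathbb E[Y_e^2|x_e=x]-D(P_x\|Q).$$

For the vector $Y\in\mathbb R^k$ of a block, we conclude that

$$\operatorname{Cov}(Y)\preceq\kappa I,\qquad\kappa=1+o(1),\qquad h(Y)\ge h(Y|\sigma)=\tfrac k2\log(2\pi e)-o(k). \tag{S5}$$

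Given the sums, the arrangement of edges among the window's layers is independent of $\sigma$. Each message can therefore be regarded as a function of $Y$ and independent noise.

## Gaussian Replacement of a Block

Let $\delta=(d\mu^2)^{1/4}\to0$. Draw $\tau$ uniformly from $[\delta,2\delta]$ and reveal each label independently with probability $\tau$. Let $S$ consist of $\tau$ and the revealed labels.

Fix a block with $k$ pairs, signal $x\in\{\pm1\}^k$, data $Y$ and message $m$. Let $V=(V',S)$, where $V'$ is any observation such that $V'$, $S$ and $(Y,m)$ are independent given $\sigma$. Define

$$\hat x=\mathbb E[x|V],\qquad \Sigma=\mathbb E[\hat x\hat x^T].$$

Since $\mathbb E[xx^T]=I$, we have $0\preceq\Sigma\preceq I$.

**Proposition.** *There is a deterministic symmetric matrix $F$, with $0\preceq F\prec I$, such that*

$$I(V;m)\le\tfrac12\mu^2\operatorname{tr}(F\Sigma)+o(\mu^2k), \tag{S6}$$

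$$-\tfrac12\log\det(I-F)\le H(m)+o(k). \tag{S7}$$

The proof has four steps and rests on the identity $I(V;m)=I(V;Y)-I(V;Y|m)$.

*Step 1: information before aggregation.* We show that

$$I(V;Y)\le\tfrac12\mu^2\operatorname{tr}\Sigma+o(\mu^2k). \tag{S8}$$

Order the pairs of the block. The chain rule, Eq. (S3) and Jensen's inequality give

$$I(V;Y)\le\sum_e\mathbb E\,D(P_{Y_e|V,Y_{<e}}\|Q)\le\frac{\mu^2}2\sum_e\mathbb E\big(\mathbb E[x_e|V,Y]\big)^2+O(\mu^3k).$$

By orthogonality and Pinsker's inequality,

$$\mathbb E(\mathbb E[x_e|V,Y])^2\le\mathbb E\hat x_e^2+2I(x_e;Y|V).$$

It remains to show that $\sum_eI(x_e;Y|V)=o(k)$.

Fix $\tau$ and put $a_i(\tau)=I(\sigma_i;Y|V',S_{-i})$, where $S_{-i}$ omits the observation of node $i$. The quantity $I(\sigma;Y|V',S)$ is affine in each node's revelation probability, with slope $-a_i$. Consequently

$$\int_\delta^{2\delta}\sum_ia_i(\tau)\,d\tau\le I(\sigma;Y|V')\le I(\sigma;Y)\le\mu^2k,$$

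where the last inequality follows from Eq. (S3). For $e=\{i,j\}$ and fixed $\tau$,

$$I(x_e;Y|V',S)\le I(\sigma_i;Y|V',S_{-ij})+I(\sigma_j;Y|V',S_{-ij},\sigma_i)\le\frac{a_i}{1-\tau}+\frac{a_j}{\tau}.$$

The last bound follows by conditioning on whether the other endpoint is revealed. Each node lies in at most $d$ pairs of the block. Summing over $e$ and averaging over $\tau$ gives

$$\sum_eI(x_e;Y|V)\le d\mu^2k/\delta^2=\delta^2k,$$

which proves Eq. (S8).

*Step 2: linear response.* We show that

$$\mathbb E\big|\mathbb E[\hat x|Y]-\mu\Sigma Y\big|=O(\omega+\sqrt\xi)\,\mu\sqrt k. \tag{S9}$$

Define

$$v(\sigma)=\mathbb E[\hat x|\sigma],\qquad\Lambda_\sigma=\prod_e\Lambda_{x_e}(y_e),\qquad\bar\Lambda=\mathbb E_\sigma\Lambda_\sigma,\qquad M=\mathbb E_\sigma[v(\sigma)\Lambda_\sigma].$$

Then $\mathbb E[\hat x|Y]=M/\bar\Lambda$. Moreover $\mathbb Ev=0$, $\mathbb E[vx^T]=\Sigma$ and $\mathbb E[vv^T]\preceq I$.

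Let $\sigma'$ be an independent copy of $\sigma$, with corresponding $x'$ and $v'$. Put $\chi=x\cdot x'$. We have

$$\Gamma:=\mathbb E_Q[\Lambda_\sigma\Lambda_{\sigma'}]=\exp(\mu^2\chi+O(\xi^2)).$$

The variable $\chi$ is a centered quadratic polynomial in independent uniform signs, with variance $k$. Hypercontractivity [16] gives $\|\chi\|_{L^p}\le(p-1)\sqrt k$ for $p\ge2$. Expanding the exponential,

$$\|\Gamma-1-\mu^2\chi\|_{L^2}\le O(\xi^2)+\sum_{p\ge2}\frac{(2p\xi)^p}{p!}=O(\xi^2).$$

In particular, $\mathbb E_Q(\bar\Lambda-1)^2=\mathbb E\Gamma-1=O(\xi^2)$.

Next, $\mathbb E_Q[My^T]=\mu\Sigma$, $\|\Sigma\|_F^2=\mathbb E[(v\cdot v')\chi]$ and $\mathbb E[v\cdot v']=0$. These identities yield

$$\mathbb E_Q|M-\mu\Sigma y|^2=\mathbb E\big[(v\cdot v')(\Gamma-1-\mu^2\chi)\big].$$

Since $\mathbb E(v\cdot v')^2=\|\mathbb E[vv^T]\|_F^2\le k$, the right side is $O(\xi^2\sqrt k)=O(\xi\mu^2k)$. The left side of Eq. (S9) equals

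$$\mathbb E_Q|M-\bar\Lambda\mu\Sigma Y|\le\mathbb E_Q|M-\mu\Sigma y|+\mu\,\mathbb E_Q|y-Y|+\mu\,\mathbb E_Q\big[|\bar\Lambda-1||Y|\big].$$

Applying Cauchy–Schwarz to each term proves Eq. (S9).

*Step 3: information lost by the message.* Use an orthonormal basis in which $\Sigma=\operatorname{diag}(s_1,\dots,s_k)$. Let $X_t=tY+B_t$, where $B$ is an independent standard Brownian motion, and set

$$\hat Y_t=\mathbb E[Y|m,X_t],\qquad g_j(t)=\mathbb E(Y-\hat Y_t)_j^2,\qquad D_j=\int_0^\infty g_j(t)^2dt.$$

The endpoint $X_{t+u}$ is sufficient for the path up to time $t+u$. Correcting $\hat Y_t$ by the best coordinatewise linear function of $X_{t+u}-X_t-u\hat Y_t$ therefore shows that

$$g_j(t+u)\le\frac{g_j(t)}{1+ug_j(t)}. \tag{S10}$$

It follows that $g_j(t)\le\min\{\kappa,1/t\}$ and $D_j\le g_j(0)\le\kappa$.

The I-MMSE identity [12] states that, whenever $(Y,C)$ is independent of $B$,

$$I(Y;X_T|C)=\frac12\int_0^T\mathbb E\big|Y-\mathbb E[Y|C,X_t]\big|^2dt. \tag{S11}$$

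Subtracting the case $C=(m,V)$ from the case $C=m$ gives

$$I(V;Y|m)\ge I(V;X_T|m)=\frac12\int_0^T\mathbb E|U_t|^2dt,\qquad U_t=\mathbb E[Y|m,X_t,V]-\hat Y_t.$$

Let $G_t=\operatorname{diag}(g_j(t))$ and $z_t=\mu G_t\hat x$. Then $\mathbb E|z_t|^2=\mu^2\sum_js_jg_j(t)^2$. Since $V$ and $(m,X_t)$ are independent given $Y$,

$$\mathbb E[U_t\cdot z_t]=\mu\,\mathbb E\big[G_t(Y-\hat Y_t)\cdot\mathbb E[\hat x|Y]\big]=\mu^2\sum_js_jg_j(t)^2+o(\mu^2k).$$

In the second equality we replaced $\mathbb E[\hat x|Y]$ by $\mu\Sigma Y$ and used $\mathbb E[(Y-\hat Y_t)_jY_j]=g_j(t)$. The error is uniform in $t$, by Eqs. (S4) and (S9) and the bound $|G_t(Y-\hat Y_t)|\le2\kappa K\sqrt k$.

Now use $|U_t|^2\ge2U_t\cdot z_t-|z_t|^2$ and $\int_T^\infty g_j^2\le1/T$. Letting $T\to\infty$ sufficiently slowly with $N$, we obtain

$$I(V;Y|m)\ge\tfrac12\mu^2\sum_js_jD_j-o(\mu^2k).$$

Together with Eq. (S8), this proves Eq. (S6) for $F=\operatorname{diag}(1-D_j/\kappa)\succeq0$.

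*Step 4: cost of the message.* Equation (S11) and the Gaussian maximum-entropy bound give

$$h(Y|m)=h(Y|m,X_T)+I(Y;X_T|m)\le\frac12\sum_j\log\big(2\pi e\,b_j(T)\big),$$

where $b_j(t)=g_j(t)\exp\int_0^tg_j$. By Eq. (S10), $b_j$ is nonincreasing. Hence

$$D_j\ge b_j(T)\int_0^Tg_j(t)\,e^{-\int_0^tg_j}dt=b_j(T)-g_j(T).$$

Thus $b_j(T)\le D_j+1/T$. Letting $T\to\infty$ at fixed $N$,

$$h(Y)-H(m)\le h(Y|m)\le\frac12\sum_j\log(2\pi eD_j).$$

By Eq. (S5), every $D_j$ is positive and Eq. (S7) holds. ∎

## Undetectability below the Limit

We now prove part (i). Choose $\epsilon\in(0,1)$ and $\theta$ with $\lambda(\eta(R)+\epsilon)<\theta<1$. In this section $x\in\{\pm1\}^n$ runs over all pairs, $x_b$ is its restriction to block $b$, and $\mathbf m$ is the list of messages.

Introduce a weak auxiliary observation $W_0=\sqrt{\epsilon\lambda/N}\,x+Z_0$. Here and below, the $Z$'s are independent standard Gaussian vectors. Consider

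$$\Psi=D\Big(P_{S,W_0,\mathbf m}\,\Big\|\,P_S\otimes\mathcal N\otimes\bigotimes_bP_{m_b}\Big).$$

A law with mean $a$ has divergence at least $|a|^2/2$ from $\mathcal N$. By the chain rule,

$$\Psi\ge\mathbb E\,D(P_{W_0|\mathbf m}\|\mathcal N)\ge\frac{\epsilon\lambda}{2N}\,\mathbb E\big|\mathbb E[x|\mathbf m]\big|^2. \tag{S12}$$

We will show that $\Psi=o(N)$.

*Replacing the messages.* Process the blocks in turn. At block $b$, let $V$ consist of $S$, $W_0$ and the current observations of all other blocks. The Proposition supplies a matrix $F_b$. Replace $m_b$ by

$$W_b=\mu F_b^{1/2}x_b+Z_b,$$

and replace its reference law $P_{m_b}$ by $\mathcal N$. In the chain rule for the divergence, this changes only the term $I(V;m_b)$, which becomes

$$\mathbb E\,D(P_{W_b|V}\|\mathcal N)\ge\tfrac12\mu^2\operatorname{tr}(F_b\Sigma).$$

By Eq. (S6), the divergence falls by at most $o(\mu^2k_b)$. These errors sum to $o(\mu^2wn)=o(N)$. Let $W$ collect $W_0$ and all the $W_b$. Since $I(S;W)\le I(S;\sigma)\le2\delta N\log2$,

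$$\Psi\le I(S;W)+D(P_W\|\mathcal N)+o(N)=D(P_W\|\mathcal N)+o(N). \tag{S13}$$

*Using the budget.* We have $W=Ax+Z$ with $A^TA=(\lambda/N)\mathbf F$, where

$$\mathbf F=\epsilon I+\frac1w\sum_{s=1}^wF^{(s)}\preceq2I$$

and $F^{(s)}$ is the direct sum of the $F_b$ in window $s$. Write the $wn$ eigenvalues of all the $F_b$ as $1-4^{-R_j}$. By Eq. (S7), the average of the $R_j$ is at most $R+o(1)$.

The function $(1-4^{-R})^2$ is convex on $[0,1/2]$ and concave afterwards. Its tangent at $R_*$ passes through the origin. Its least concave majorant is therefore $\eta(R)^2$, which is continuous and increasing. Two applications of Jensen's inequality give

$$\Big\|\frac1w\sum_sF^{(s)}\Big\|_F^2\le\frac1w\sum_j(1-4^{-R_j})^2\le n\big(\eta(R)^2+o(1)\big).$$

Consequently

$$\|\mathbf F\|_F\le(\eta(R)+\epsilon+o(1))\sqrt n. \tag{S14}$$

*Bounding the Gaussian model.* Let $J=J(\sigma)$ be the symmetric $N\times N$ matrix with zero diagonal and entries $J_{ij}=(\lambda/N)(\mathbf Fx)_{\{i,j\}}$. Jensen's inequality, applied to the noise at fixed $\sigma$, gives

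$$D(P_W\|\mathcal N)\le\mathbb E_\sigma\log\mathbb E_{\sigma'}e^{(\lambda/N)x^T\mathbf Fx'}=\mathbb E_\sigma\log\mathbb E_{\sigma'}e^{\sigma'^TJ\sigma'/2}. \tag{S15}$$

We have $\|J\|_F^2=2(\lambda/N)^2x^T\mathbf F^2x$. By Eq. (S14), its mean is at most $\lambda^2(\eta(R)+\epsilon)^2+o(1)$.

Each nonconstant monomial in $\sigma$ equals $x_ex_f$ for at most $2N$ ordered pairs $(e,f)$. Hence

$$\operatorname{Var}(x^T\mathbf F^2x)\le2N\|\mathbf F^2\|_F^2=O(N^3).$$

By Chebyshev's inequality, $\|J\|_F\le\theta$ except with probability $O(1/N)$.

Suppose $\|J\|_F\le\theta$, and let $J_+$ be the positive semidefinite part of $J$. Using $\cosh t\le e^{t^2/2}$,

$$\mathbb E_{\sigma'}e^{\sigma'^TJ\sigma'/2}\le\mathbb E_Z\mathbb E_{\sigma'}e^{\sigma'^TJ_+^{1/2}Z}\le\det(I-J_+)^{-1/2}\le\exp\frac{\sqrt N}{2(1-\theta)},$$

because $\operatorname{tr}J_+\le\sqrt N$. On the exceptional event we still have $\|J\|_F\le2\lambda$, so the logarithm in Eq. (S15) is at most $\lambda N$. It follows that $D(P_W\|\mathcal N)=O(\sqrt N)$.

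Equations (S12) and (S13) now give $\mathbb E|\mathbb E[x|\mathbf m]|^2=o(N^2)$. For any estimate $\hat\sigma$,

$$\mathbb E(\hat\sigma\cdot\sigma)^2\le N+2\sqrt n\;\mathbb E\big|\mathbb E[x|\mathbf m]\big|=o(N^2).\qquad∎$$

## A Rule That Attains the Limit

We next prove part (ii). Set $R_0=\max\{R,R_*\}$ and $\alpha=\sqrt{R/R_0}$, so that $\eta(R)=\alpha(1-4^{-R_0})$.

Let $\psi(y)$ be $y$ clipped at a fixed level, then centered and scaled to unit variance under $Q$. The correlation $c=\mathbb E_Q[y\psi(y)]$ has a limit as $N\to\infty$, and this limit tends to one as the clipping level grows. Since $\lambda\eta(R)>1$, we can fix the level and a number $0<f<1-4^{-R_0}$ such that

$$\beta:=\lim_N c\sqrt{\alpha\lambda f}>1.$$

Fix also $\epsilon>0$ with $(1-f)^{-1/2}e^{2\epsilon}<2^{R_0}$.

*Encoding.* Keep $N_0=\lfloor\alpha N\rfloor$ nodes, and store nothing about pairs that meet the others. In each window, divide the retained pairs into blocks with sizes $k$ between $C\log N$ and $3C\log N$, where $C$ is a large constant.

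For a block, put $u=(\psi(y_e))_e$. Let $p(\cdot|u)$ be the density of

$$W=\sqrt f\,u+\sqrt{1-f}\,Z.$$

Let $\phi_k$ be the standard Gaussian density on $\mathbb R^k$, and set $T=(1-f)^{-k/2}e^{\epsilon k}$. Independently for each block, draw a codebook of $n_c=\lceil Te^{\epsilon k}\rceil$ standard Gaussian vectors. The encoder accepts each codeword $z$ independently with probability $\min\{1,p(z|u)/(T\phi_k(z))\}$. It stores the index of the first accepted codeword, or the index $1$ if there is none.

For large $N$ we have $\lceil\log_2n_c\rceil\le R_0k$. The total storage is therefore at most $R_0w\binom{N_0}2\le Rwn$ bits. The codebooks have polynomial size.

Put $s(u)=\int\min\{p(z|u),T\phi_k(z)\}\,dz$. An accepted codeword has density $\min\{p,T\phi_k\}/s$, which is within $1-s$ of $p$ in total variation. The probability that none is accepted is at most

$$e^{-sn_c/T}\le1-s+e^{-n_c/T}.$$

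Moreover,

$$\mathbb E[1-s(u)\mid\sigma]\le\mathbb P\big(p(W|u)>T\phi_k(W)\mid\sigma\big)=\mathbb P\big(|W|^2-|Z|^2>2\epsilon k\mid\sigma\big).$$

Given $\sigma$, the variables $W_e^2-Z_e^2$ are independent and uniformly subexponential, with mean $O(\mu)$. Bernstein's inequality bounds the last probability by $e^{-c'k}$, where $c'>0$ does not depend on $C$.

There are polynomially many blocks. For large $C$, we can therefore couple all the selected codewords to exact samples of $W$, with total failure probability $o(1)$.

*Partitioning.* Sum the decoded entries over windows, divide by $\sqrt{wN_0}$, and arrange them in a symmetric matrix $\mathbf B$ with zero diagonal. By the coupling, we may analyze exact samples.

Given $\sigma$, the entries of $\sqrt{N_0}\,\mathbf B$ above the diagonal are independent and uniformly sub-Gaussian. By Eq. (S2), their means are $c\sqrt{f\lambda/N}\,x_e+O(1/N)$. Their standard deviations have the form $a+bx_e$, with $a=1+O(\mu)$ and $b=O(\mu)$.

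Standardize these entries, add an independent Gaussian diagonal of variance $2$, and divide by $\sqrt{N_0}$ to obtain a Wigner matrix $\mathbf H$. It satisfies $\|\mathbf H\|\to2$ in probability. Entrywise multiplication by $x_e$ is conjugation by $\operatorname{diag}(\sigma)$ and preserves norms. Hence

$$\|\mathbf B-\mathbf H-\beta\mathbf u\mathbf u^T\|\to0\quad\text{in probability},$$

where $\mathbf u$ is the unit vector proportional to the retained labels.

We use the following result [17]. Suppose a real symmetric $\mathbf H$ has independent centered entries on and above the diagonal, with variances $(1+\delta_{ij})/N_0$, and the variables $\sqrt{N_0}H_{ij}$ have uniformly subexponential tails. Then, for a deterministic unit vector $\mathbf u$ and fixed $\beta>1$, the largest eigenvalue of $\mathbf H+\beta\mathbf u\mathbf u^T$ tends in probability to $\beta+1/\beta$.

Let $\mathbf v$ be the leading unit eigenvector of $\mathbf B$. Since $\mathbf v^T\mathbf H\mathbf v\le2+o(1)$, with probability tending to one

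$$|\mathbf u\cdot\mathbf v|\ge1-1/\beta-o(1).$$

To obtain labels, fix $A_0>2/(1-1/\beta)$ and zero out the entries with $|v_i|>A_0/\sqrt{N_0}$. This changes $\mathbf u\cdot\mathbf v$ by at most $1/A_0$. Draw $\hat\sigma_i\in\{\pm1\}$ with mean $\sqrt{N_0}\,v_i/A_0$, and label the discarded nodes uniformly. Then $\mathbb E(\hat\sigma\cdot\sigma/N)^2$ is bounded away from zero. Finally, fix a realization of the codebooks that performs at least as well as the average. ∎

## Unweighted Aggregates of Given Density

Suppose each message is an unweighted network on its block, and the overall expected edge density is at most $q\le1/2$. Subadditivity and concavity of entropy show that the rule has rate $h_2(q)$. Part (i) then applies with $R=h_2(q)$.

Conversely, run the preceding construction with this $R$. Distribute the discarded pairs among the blocks in proportion to their sizes. A block that encodes $k$ pairs then occupies $k'=(1+o(1))k/\alpha^2$ pairs. The number of edge sets on it with at most $qk'$ edges is

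$$2^{(R-o(1))k'}=2^{(R_0-o(1))k}\ge n_c.$$

Each index can thus be written as an edge set of density at most $q$, and the optimal efficiency is $\eta(h_2(q))$. Taking $q=1/2$ gives Eq. (5).

For comparison, take $w=1$ and keep the pairs with $y_e>z_q$. By Eq. (S2) and the central limit theorem, the result is an SBM with mean edge probability $\hat\rho=q+o(1)$ and difference $\hat\Delta=(2+o(1))\mu\phi(z_q)$. An SBM with $N\hat\rho(1-\hat\rho)\to\infty$ has its detectability limit at $N\hat\Delta^2=4\hat\rho(1-\hat\rho)$ [2]. This gives the thresholding efficiency $\phi(z_q)^2/[q(1-q)]$ used in Table I.
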